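# Characterizing the Score Function Singularity of Rough Manifold Data: An Exact Condition and a Critical Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

For data on a submanifold, the score function of a Euclidean diffusion model splits into a singular term directed at the nearest point of the manifold and a remainder of order one. Existing proofs of this decomposition assume bounded curvature and a regular positive density. We determine when it holds in the norm of the training loss, for an arbitrary probability measure on a compact $C^1$ submanifold. In intrinsic dimension $d\le6$, the remainder is bounded in mean square if and only if the measure has a density $p_0$ with $\sqrt{p_0}\,P\in W^{1,2}$, where $P$ is the tangent projection. The remainder then converges to the Riemannian score plus half the mean curvature vector. The condition allows zero reach, unbounded curvature, and densities that vanish or blow up. For $d\ge7$ it is still necessary but no longer sufficient. The equivalence is restored on $C^{1,\alpha}$ manifolds with $\alpha=(d-6)/(2d-6)$, and this exponent is optimal. We prove the corresponding results in every $L^q$ with $1<q<\infty$, where the critical dimension is $3q$.

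## 1 Introduction

Diffusion models [2] learn the score $\nabla\log p_\sigma$ of the data distribution perturbed by Gaussian noise of size $\sigma$. When the data lie on a $d$-dimensional submanifold $\mathcal M\subset\mathbb R^n$, this score diverges as $\sigma\to0$ [3, 4].

Liu, Zhang and Li [1, Theorem 3.1] describe the divergence for a smooth manifold whose tangent projection $P$ has bounded derivatives. At a fixed point $y$ near $\mathcal M$, with nearest point $\pi(y)$, they show that
$$\nabla\log p_\sigma(y)=\frac{\pi(y)-y}{\sigma^2}+O(1).\tag{1}$$
They also show that on $\mathcal M$ the tangential component tends to the Riemannian score. Later works make (1) uniform on tubular neighborhoods, compute the $O(1)$ term, and treat boundaries and corners [7–11]. To our knowledge, all of these results require bounded curvature and a regular density that is positive at the point considered.

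Training evaluates the score at noisy samples and measures errors in mean square. It is therefore natural to ask for which distributions (1) holds in that norm.

**Our work.** We assume only that $\mathcal M$ is compact and $C^1$, so that $P$ is defined and continuous. The data distribution is any probability measure on $\mathcal M$. We prove three results.

- **An exact condition.** If the remainder in (1) is bounded in $L^q(p_\sigma)$ along one sequence $\sigma\to0$, then the data have a density $p_0$ with $p_0^{1/q}P\in W^{1,q}(\mathcal M)$. For $d\le3q$, this condition is also sufficient.
- **The limit.** Under the same hypotheses, the remainder converges strongly to $\nabla^{\mathcal M}\log p_0+\frac12H$, where $H$ is the mean curvature vector.
- **A critical dimension.** Sufficiency fails for every $d>3q$. We find the smallest Hölder exponent of $P$ that restores it. This exponent is always below $1/2$.

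## 2 Backgrounds and preliminaries

### 2.1 Diffusion models

Let $\mu$ be a Borel probability measure on $\mathcal M$. Its support may be a proper subset of $\mathcal M$. In the variance exploding model, a noisy sample is
$$Y=X+\sigma Z,\qquad X\sim\mu,\quad Z\sim\mathcal N(0,I_n),$$
with $X$ and $Z$ independent. Write $p_\sigma$ for the density of $Y$, and $m_\sigma(y)=\mathbb E[X\mid Y=y]$. Tweedie's formula [15] gives $\nabla\log p_\sigma(y)=(m_\sigma(y)-y)/\sigma^2$.

Let $\delta(y)=\operatorname{dist}(y,\mathcal M)$, and let $\pi(y)$ be a Borel choice of nearest point. For almost every $y$, the nearest point is unique and $\nabla(\delta^2/2)=y-\pi(y)$. The remainder in (1) is
$$R_\sigma(y)=\nabla\log p_\sigma(y)-\frac{\pi(y)-y}{\sigma^2}=\frac{m_\sigma(y)-\pi(y)}{\sigma^2}.\tag{2}$$

### 2.2 Riemannian manifolds and notation

Throughout, $\mathcal M\subset\mathbb R^n$ is a compact embedded $C^1$ submanifold without boundary, of dimension $1\le d<n$. Its volume measure is $V$ and its tangential gradient is $\nabla^{\mathcal M}$. The orthogonal projection onto $T_x\mathcal M$ is $P(x)$, and $P^\perp=I-P$. Sobolev spaces $W^{1,q}(\mathcal M)$ are defined through $C^1$ charts.

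Fix $1<q<\infty$. Our condition on the data is
$$\mu=p_0\,\mathrm dV\quad\text{and}\quad G:=p_0^{1/q}P\in W^{1,q}(\mathcal M;\mathbb R^{n\times n}).\tag{$\mathrm S_q$}$$
It implies that $w:=p_0^{1/q}=\operatorname{tr}G/d$ belongs to $W^{1,q}(\mathcal M)$. On $\{w>0\}$ we define
$$\nabla^{\mathcal M}\log p_0=\frac{q\,\nabla^{\mathcal M}w}{w},\qquad H=\frac1w\,P^\perp\sum_{i=1}^d(\partial_{\tau_i}G)\tau_i,\tag{3}$$
where $(\tau_i)$ is an orthonormal tangent basis. Both fields belong to $L^q(\mu)$. On a $C^2$ manifold, $H$ is the trace of the second fundamental form, and $(\mathrm S_2)$ says that $\mu$ has finite Fisher information.

Finally, set
$$\theta=\max\{3,d/q\},\qquad \alpha_*=\frac{\theta-3}{2\theta-3}\in[0,\tfrac12).\tag{4}$$

## 3 Scale discrepancy of score functions on rough manifolds

The first two claims of the next theorem correspond to the off-manifold and on-manifold statements of [1, Theorem 3.1]. The bound on the derivatives of $P$, and all smoothness and positivity of the density, are replaced by $(\mathrm S_q)$. The third claim shows that $(\mathrm S_q)$ cannot be weakened in the first. The proof is in Appendix A.

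**Theorem 3.1.** *Let $\mu$ be any Borel probability measure on $\mathcal M$, and let $1<q<\infty$.*

1. *Assume $(\mathrm S_q)$. If $d>3q$, assume also that $\mathcal M$ is of class $C^{1,\alpha_*}$. Then*
$$\lim_{\sigma\to0}\mathbb E\Big|\nabla\log p_\sigma(Y)-\frac{\pi(Y)-Y}{\sigma^2}-\nabla^{\mathcal M}\log p_0(X)-\frac12H(X)\Big|^q=0.\tag{5}$$

2. *Assume $(\mathrm S_q)$, with $d$ arbitrary. For $\mu$-almost every $x$,*
$$\lim_{\sigma\to0}\nabla\log p_\sigma(x)=\nabla^{\mathcal M}\log p_0(x)+\tfrac12H(x).\tag{6}$$
*Moreover, $\nabla\log p_\sigma(Y)+P^\perp(X)Z/\sigma$ converges in $L^q$.*

3. *For every $d$, if $\liminf_{\sigma\to0}\mathbb E|R_\sigma(Y)|^q<\infty$, then $(\mathrm S_q)$ holds.*

In the smooth case, $H=\sum_{j,j'}(\partial_{j'}P_{\cdot j})P_{jj'}$. This term appears in [1] with the opposite sign. The sign in (6) agrees with [8] and can be checked on a sphere, where $m_\sigma(x)$ lies in the enclosed ball and both the normal score and $H$ point inward.

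The case $q=2$ is the one relevant to score matching.

**Corollary 3.2.** *Suppose that $d\le6$, or that $d\ge7$ and $\mathcal M$ is $C^{1,(d-6)/(2d-6)}$. For every probability measure $\mu$ on $\mathcal M$,*
$$\lim_{\sigma\to0}\mathbb E|R_\sigma(Y)|^2=\begin{cases}\displaystyle\int|\nabla^{\mathcal M}\log p_0|^2\,\mathrm d\mu+\frac14\int|H|^2\,\mathrm d\mu&\text{if }(\mathrm S_2)\text{ holds},\\ +\infty&\text{otherwise}.\end{cases}$$
*In the first case, $P(\pi(Y))\nabla\log p_\sigma(Y)\to\nabla^{\mathcal M}\log p_0(X)$ in $L^2$.*

*Proof.* The two fields in (3) are orthogonal, so the formula follows from the first and third claims. The last assertion follows from (5), since $P(\pi(Y))(\pi(Y)-Y)=0$ and $P(\pi(Y))\to P(X)$ boundedly. ∎

The limit is the Fisher information plus a weighted Willmore energy. The last assertion shows that the training target of the Tango-DM method of [1] is consistent in mean square, when $P$ is extended by $P\circ\pi$.

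The condition couples the geometry and the density. Consider a closed curve that is the graph of $|u|^{1+a}$ near the origin, with $0<a<1$, and is smooth elsewhere. Its reach is zero. For a positive Lipschitz density, the remainder is bounded in mean square exactly when $a>1/2$. If the density is instead proportional to $u^2$ near the origin, the remainder is bounded for every $a$.

## 4 The critical dimension

The extra hypothesis for $d>3q$ in Theorem 3.1 is optimal. The proof of the following theorem is in Appendix B.

**Theorem 4.1.** *Let $d>3q$ and $0\le\alpha<\alpha_*$. There are a compact $C^{1,\alpha}$ hypersurface $\mathcal M\subset\mathbb R^{d+1}$ and $c>0$ such that the uniform distribution on $\mathcal M$ satisfies $(\mathrm S_q)$, while $\mathbb E|R_\sigma(Y)|\ge\sigma^{-c}$ for all small $\sigma$.*

A scaling heuristic explains the threshold. For points at height $\sigma$ above a plane, a bump of width and height $\sigma^3$ attracts the nearest point from horizontal distance $\sigma^2$. By (2), this changes $R_\sigma$ by order one. A lattice of such bumps with spacing $\sigma^2$ has $\int|\nabla^{\mathcal M}P|^q\approx\sigma^{d-3q}$, which is negligible exactly when $d>3q$.

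By the second claim of Theorem 3.1, the score still has an expansion around $X$ in these examples. The failure is caused by the nearest-point projection.

## 5 Related work

**Singularity of score functions.** The leading singular term is studied in [3, 4] and refined in [1]. Li et al. [5] separate the scales at which geometry and density enter. Kharitenko et al. [6] compare the denoiser and its Jacobian with the projection on tubular neighborhoods. Alieva et al. [13] quantify the degeneration near the cut locus.

**The order-one term.** The limiting vector in (5) is known for smooth data. Li and Yao [7] and Chen, Li and Yao [8] obtain the curvature term, the latter for the uniform law on a $C^6$ manifold. Sakamoto and Sakamoto [9] treat densities on $C^\infty$ manifolds. Zhao et al. [11] work with $C^3$ manifolds and positive $C^1$ densities. Brosse and Dalalyan [10] give expansions at distance $O(\sigma)$ from manifolds with corners, and Rawal [12] expands a conditioned tangential target. Earlier, Butler and Levit [14] computed second-order Bayes risks for smooth priors on smooth manifolds. Our contribution is the exact hypothesis, the converse, and the critical dimension.

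**Sobolev spaces and weak curvature.** Corollary 3.2 is modeled on the formula of Bourgain, Brezis and Mironescu [16], whose direct half appears in Lemma A.1. Defining curvature through weak derivatives of $P$ goes back to Hutchinson [17]. Kolasiński, Strzelecki and von der Mosel [18] characterize $W^{2,q}$ submanifolds by other energies when $q>d$. Our blow-up uses $L^q$ differentiability in the sense of Calderón and Zygmund [19]. Detecting second derivatives through deviations from local averages is a known idea; see [20]. Lemma A.4 concerns infimal convolutions, which Luiro [21] studies for first-order Sobolev data.

## 6 Limitations and future work

Our results concern noisy samples and almost every data point. They do not give an expansion at each fixed point off the manifold, or a rate of convergence; for smooth data these are available in [1, 8]. We do not treat noncompact manifolds, or polyhedral meshes, which are not $C^1$. When $d>3q$ and $\mathcal M$ is rougher than $C^{1,\alpha_*}$, an exact condition remains to be found.

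## 7 Conclusion

On compact $C^1$ manifolds of dimension at most six, the decomposition (1) holds in mean square exactly when $\sqrt{p_0}\,P\in W^{1,2}$. In higher dimensions, the same equivalence holds under an optimal Hölder condition on the tangent spaces.

## References

[1] Z. Liu, W. Zhang, T. Li. Improving the Euclidean diffusion generation of manifold data by mitigating score function singularity. NeurIPS 2025; arXiv:2505.09922.

[2] Y. Song et al. Score-based generative modeling through stochastic differential equations. ICLR 2021.

[3] J. Pidstrigach. Score-based generative models detect manifolds. NeurIPS 2022.

[4] Y. Lu, Z. Wang, G. Bal. Mathematical analysis of singularities in the diffusion model under the submanifold assumption. arXiv:2301.07882.

[5] X. Li, Z. Shen, Y.-P. Hsieh, N. He. When scores learn geometry: rate separations under the manifold hypothesis. arXiv:2509.24912.

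[6] A. Kharitenko, Z. Shen, R. de Santi, N. He, F. Dörfler. Landing with the score: Riemannian optimization through denoising. arXiv:2509.23357.

[7] R. Li, Z. Yao. Curvature-driven manifold fitting under unbounded isotropic noise. arXiv:2601.10133.

[8] J. Chen, R. Li, Z. Yao. Estimation of Riemannian quantities from noisy data via density derivatives. arXiv:2603.27171.

[9] R. Sakamoto, K. Sakamoto. The geometry of phase transitions in generative dynamics via projection caustics. arXiv:2606.13191.

[10] N. Brosse, A. S. Dalalyan. Boundary-layer asymptotics for Gaussian-smoothed singular measures. arXiv:2607.04514.

[11] Z. Zhao, C. Shi, Y. Chen, Q. Ni. Off-support geometry of few-step diffusion and flow matching. arXiv:2612.43481.

[12] D. Rawal. Rao-Blackwellized score matching on manifolds. arXiv:2605.25567.

[13] A. Alieva, G. Iyer, A. Novikov, L. Ryzhik. Support recovery of diffusion models under the manifold hypothesis. arXiv:2611.18738.

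[14] L. T. Butler, B. Levit. A Bayesian approach to the estimation of maps between Riemannian manifolds. arXiv:0705.2540.

[15] B. Efron. Tweedie's formula and selection bias. *J. Amer. Statist. Assoc.* 106, 2011.

[16] J. Bourgain, H. Brezis, P. Mironescu. Another look at Sobolev spaces. In *Optimal Control and Partial Differential Equations*, IOS Press, 2001.

[17] J. E. Hutchinson. Second fundamental form for varifolds and the existence of surfaces minimising curvature. *Indiana Univ. Math. J.* 35, 1986.

[18] S. Kolasiński, P. Strzelecki, H. von der Mosel. Characterizing $W^{2,p}$ submanifolds by $p$-integrability of global curvatures. *Geom. Funct. Anal.* 23, 2013.

[19] A. P. Calderón, A. Zygmund. Local properties of solutions of elliptic partial differential equations. *Studia Math.* 20, 1961.

[20] R. Alabern, J. Mateu, J. Verdera. A new characterization of Sobolev spaces on $\mathbb R^n$. *Math. Ann.* 354, 2012.

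[21] H. Luiro. On the Hamilton–Jacobi equation and infimal convolution in the framework of Sobolev-functions. Preprint.

[22] L. C. Evans, R. F. Gariepy. *Measure Theory and Fine Properties of Functions.* CRC Press, 1992.

[23] E. M. Stein. *Singular Integrals and Differentiability Properties of Functions.* Princeton University Press, 1970.

## Appendix A. Proof of Theorem 3.1

### Preparation

We take $\sigma$ small throughout. Constants $C,c>0$ may depend on $\mathcal M,\mu,q$, but not on $\sigma$. Constants $C_x$ may also depend on a base point $x$. We write $B_t$ for the centered $d$-dimensional ball of radius $t$, $\langle\phi\rangle_B$ for the mean of $\phi$ over $B$, and $\gamma$ for the standard $d$-dimensional Gaussian density. We use the standard Poincaré, Rellich, Lebesgue differentiation and maximal theorems [22, 23].

For a Sobolev function $\phi$, differentiating $\langle\phi(t\,\cdot)\rangle_{B_1}$ gives
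$$\Big|\frac{\mathrm d}{\mathrm dt}\langle\phi\rangle_{B_t}\Big|\le\langle|\nabla\phi|\rangle_{B_t}.\tag{7}$$
If $0$ is a Lebesgue point with $\phi(0)=0$, then (7) and Poincaré's inequality give, for $p\in\{1,q\}$,
$$\langle|\phi|^p\rangle_{B_t}^{1/p}\le Ct\,\langle|\nabla\phi|^p\rangle_{B_t}^{1/p}+\int_0^t\langle|\nabla\phi|\rangle_{B_s}\,\mathrm ds.\tag{8}$$

*Charts.* Put $\epsilon_0=1/(20q)$. By compactness there is $r_0\in(0,1)$ with the following property. Each $x\in\mathcal M$ has a chart
$$\chi(u)=x+u+f(u),\qquad u\in B_{r_0}\subset T:=T_x\mathcal M,$$
where $f$ takes values in $T^\perp$, $f(0)=0$, $Df(0)=0$ and $|Df|\le\epsilon_0$. Moreover, $\chi(B_t)\supset\mathcal M\cap B(x,t)$ for $t\le r_0$. The volume element is $J=\det(I+Df^{\mathsf T}Df)^{1/2}$. In particular, $V(B(x,t))\asymp t^d$ for $t\le1$.

*Comparison with the volume measure.* Let $\bar p_\sigma$, $\bar\nu_y$ and $\bar m_\sigma(y)$ be the Gaussian convolution, the posterior law and the posterior mean obtained by replacing $\mu$ with $V$. We have
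$$\int|x-y|^q\,\mathrm d\bar\nu_y(x)\le C(\sigma+\delta(y))^q.\tag{9}$$
Indeed, the ball $B(\pi(y),\sigma)$ contributes at least $c\sigma^de^{-(\delta+\sigma)^2/2\sigma^2}$ to $\int e^{-|x-y|^2/2\sigma^2}\mathrm dV$. Where $|x-y|\ge2(\delta+\sigma)$, the integrand is at most $e^{-(\delta+\sigma)^2/2\sigma^2}e^{-3|x-y|^2/8\sigma^2}$, so this region contributes at most $C\sigma^q$ to (9).

**Lemma A.1.** *Suppose that $\mu=w^q\,\mathrm dV$ with $0\le w\in W^{1,q}(\mathcal M)$. Set*
$$\bar w(y)=\Big(\frac{p_\sigma(y)}{\bar p_\sigma(y)}\Big)^{1/q},\qquad O_\sigma(x')=\sigma^{-d-q}\int|w(x)-w(x')|^qe^{-|x-x'|/\sigma}\,\mathrm dV(x).$$
*Then $O_\sigma$ is bounded in $L^1(V)$, and*
$$|\bar w(y)-w(x')|^q\le C\sigma^qO_\sigma(x')\qquad\text{for }x'\in\mathcal M,\ |x'-y|\le3\sigma.\tag{10}$$
*The variables $U_\sigma=\sigma^{-2q}|m_\sigma(Y)-\bar m_\sigma(Y)|^q$ satisfy*
$$\mathbb EU_\sigma\le C,\qquad\lim_{N\to\infty}\limsup_{\sigma\to0}\mathbb E[U_\sigma;\,U_\sigma>N]=0.\tag{11}$$

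*Proof.* The translation estimate $\|\phi(\cdot+h)-\phi\|_q\le|h|\|\nabla\phi\|_q$ in charts gives $\|O_\sigma\|_1\le C\|w\|_{W^{1,q}}^q$; distant pairs have exponentially small weight. For $w\in C^1$, Taylor's formula gives $O_\sigma\to c_{d,q}|\nabla^{\mathcal M}w|^q$ uniformly. Since $w\mapsto O_\sigma^{1/q}$ is sublinear, approximation gives the same limit in $L^1(V)$ for all $w\in W^{1,q}$.

We have $\bar w=\|w\|_{L^q(\bar\nu_y)}$, so $|\bar w-a|\le\|w-a\|_{L^q(\bar\nu_y)}$ for every constant $a\ge0$. If $|x'-y|\le3\sigma$, then $\mathrm d\bar\nu_y(x)\le C\sigma^{-d}e^{-|x-x'|/\sigma}\mathrm dV(x)$. This proves (10).

Next,
$$m_\sigma-\bar m_\sigma=\bar w^{-q}\int(x-\bar m_\sigma)(w^q-\bar w^q)\,\mathrm d\bar\nu_y.$$
Use $|w^q-\bar w^q|\le q|w-\bar w|(w+\bar w)^{q-1}$ and Hölder's inequality, and then (9) with $\delta(y)\le|x-y|$. For every $a\ge0$, this gives
$$\bar w^q|m_\sigma-\bar m_\sigma|^q\le C\int|x-\bar m_\sigma|^q|w-\bar w|^q\,\mathrm d\bar\nu_y\le C\int(\sigma+|x-y|)^q|w-a|^q\,\mathrm d\bar\nu_y.$$
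Multiply by $\bar p_\sigma(y)$, take $a=w(x')$, and average over $x'\in\mathcal M\cap B(\pi(y),\sigma)$. For such $x'$ and all $x\in\mathcal M$, we have $|y-x'|+|x-x'|\le3|x-y|+2\sigma$. Hence
$$\sigma^{-2q}|m_\sigma-\bar m_\sigma|^q(y)\,p_\sigma(y)\le C\sigma^{-n}\int e^{-|y-x'|/\sigma}O_\sigma(x')\,\mathrm dV(x').$$
Integrating in $y$ gives $\mathbb EU_\sigma\le C$.

Write $\{U_\sigma>N\}=\{Y\in E\}$. Integrating only over $E$ gives
$$\mathbb E[U_\sigma;U_\sigma>N]\le C\iint\mathbf 1_E(x+\sigma\zeta)\,e^{-|\zeta|}|\nabla^{\mathcal M}w(x)|^q\,\mathrm d\zeta\,\mathrm dV(x)+o(1).$$
Since $\nabla^{\mathcal M}w=0$ almost everywhere on $\{w=0\}$, the finite measure on the right is absolutely continuous with respect to the law of $(X,Z)$. As $\mathbb P(Y\in E)\le C/N$, (11) follows. ∎

*Blow-up at a typical point.* Assume $(\mathrm S_q)$ until the proof of the third claim. On $\{w>0\}$, define
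$$\kappa(x)=1+\frac{\sup_{t>0}\langle|\nabla^{\mathcal M}G|\rangle_{\mathcal M\cap B(x,t)}}{w(x)},\qquad\kappa_r(x)^q=\kappa(x)^q+\frac{\langle|\nabla^{\mathcal M}G|^q\rangle_{\mathcal M\cap B(x,30r)}}{w(x)^q}.$$
The maximal theorem gives $\kappa\in L^q(\mu)$. Ball averages of an integrable function converge in $L^1(V)$. Thus $\kappa_r^q$ is bounded in $L^1(\mu)$ and converges there as $r\to0$.

Call $x$ *good* if $w(x)>0$, $\kappa(x)<\infty$, and $x$ is a Lebesgue point of $G$ and an $L^q$-Lebesgue point of $\nabla^{\mathcal M}G$. Then $\mu$-almost every point is good. In the chart at a good point, set
$$G_r(u)=\frac{G(\chi(ru))-G(x)}r,\quad G_0(u)=\partial_uG(x),\quad f_r(u)=\frac{f(ru)}{r^2},\quad\omega_r=\sup_{B_{15r}}|Df|.$$
Note that $\omega_r\to0$ as $r\to0$.

**Lemma A.2.** *At a good point, $|Df_r|\le2|G_r|/w(x)$. For $rt\le r_0$,*
$$\langle|Df_r|\rangle_{B_t}\le C\kappa(x)t,\qquad\langle|f_r|\rangle_{B_t}\le C\kappa(x)t^2,\qquad\langle|G_r|^q\rangle_{B_t}\le C_xt^q.\tag{12}$$
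*For $15r\le r_0$,*
$$w(x)^{-1}\|G_r\|_{W^{1,q}(B_{15})}+\|f_r\|_{L^q(B_{15})}\le C\kappa_r(x).\tag{13}$$
*As $r\to0$, we have $G_r\to G_0$ and $f_r\to f_0$ in $W^{1,q}_{\rm loc}(T)$. Here $f_0$ is a homogeneous quadratic map with $\Delta f_0=H(x)$ and $|D^2f_0|\le C\kappa(x)$. On $B_{15}$,*
$$|Df_r-Df_0|\le C_x(|G_r-G_0|+\omega_r).\tag{14}$$

*Proof.* Write $P_0=P(x)$. The range of $G(\chi(u))$ lies in the graph of $Df(u)$, so $(P_0^\perp-Df(u)P_0)G(\chi(u))=0$. Since $G(x)=w(x)P_0$, it follows that
$$w(x)\,Df_r(u)P_0=\big(P_0^\perp-Df(ru)P_0\big)G_r(u).\tag{15}$$
This gives the pointwise bound. Applying (8) first to $G_r$ and then to $f_r$ gives (12) and (13).

The Lebesgue point property gives $DG_r\to DG_0$ in $L^q_{\rm loc}$. By (8) and dominated convergence, $G_r\to G_0$ in $W^{1,q}_{\rm loc}$. By (15), $Df_r$ then converges in $L^q_{\rm loc}$ to $u\mapsto P_0^\perp G_0(u)|_T/w(x)$, with the error bound (14).

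This limit is linear in $u$ and is a limit of gradients. It therefore equals $Df_0$ for a homogeneous quadratic $f_0$, and (3) gives $\Delta f_0=H(x)$. Applying (8) to $f_r-f_0$ completes the proof. ∎

For $\zeta\in\mathbb R^n$, write $z=P(x)\zeta$ and $v=P^\perp(x)\zeta$. Define
$$e_r=v\cdot f_r-\frac r2|f_r|^2,\qquad e_0=v\cdot f_0,\qquad Q_x(\zeta)=\nabla e_0(z)+f_0(z).$$
The map $Q_x$ is homogeneous of degree two, and
$$r^{-2}|\chi(ru)-x-r\zeta|^2=|u-z|^2+|v|^2-2re_r(u).\tag{16}$$

**Lemma A.3.** *For every good $x$ and every $\zeta$, as $\sigma\to0$,*
$$\frac{m_\sigma(x+\sigma\zeta)-x-\sigma z}{\sigma^2}\longrightarrow Q_x(\zeta)+\nabla^{\mathcal M}\log p_0(x)+\frac12H(x).\tag{17}$$
*With $(x,\zeta)=(X,Z)$, the convergence also holds in $L^q$.*

*Proof.* We begin with $\bar m_\sigma$. Put $K(u)=J(\sigma u)\exp(\sigma e_\sigma(u))$, and suppose that $\sigma|\zeta|\le r_0/4$. Points $x'\in\mathcal M$ outside the chart satisfy $|x'-x-\sigma\zeta|^2-\sigma^2|v|^2\ge r_0^2/2$. By (16) and the symmetry of $\gamma$,
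$$\frac{\bar m_\sigma(x+\sigma\zeta)-x-\sigma z}{\sigma^2}=\frac{\int\big[(u-z)\frac{K-1}\sigma+f_\sigma K\big]\gamma(u-z)\,\mathrm du+O(e^{-c/\sigma^2})}{\int K\,\gamma(u-z)\,\mathrm du+O(e^{-c/\sigma^2})}.\tag{18}$$
The integrals are over $B_{r_0/\sigma}$, and the error in the denominator is nonnegative.

*Domination.* Since $|\sigma f_\sigma|\le\epsilon_0|u|$,
$$K\le Ce^{\epsilon_0|v||u|},\qquad\frac{|K-1|}\sigma\le C\big(|Df_\sigma|+(|v|+|u|)|f_\sigma|\big)e^{\epsilon_0|v||u|}.\tag{19}$$
Also, $e^{\epsilon_0|v||u|}\gamma(u-z)\le Ce^{2\epsilon_0|\zeta|^2}e^{-|u-z|^2/4}$. Summing over unit shells around $z$ and using (12), we bound the numerator in (18) by $C\kappa(x)(1+|\zeta|)^Ce^{2\epsilon_0|\zeta|^2}$. The ball $|u-z|\le1$ shows that the denominator is at least $ce^{-2\epsilon_0(1+|\zeta|)^2}$. The left side of (18) therefore has norm at most
$$C\kappa(x)e^{5\epsilon_0|\zeta|^2}=C\kappa(x)e^{|\zeta|^2/4q}.\tag{20}$$
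If $\sigma|\zeta|>r_0/4$, its norm is at most $C|\zeta|^2$ by compactness, so (20) holds in all cases. The bound (20) is in $L^q$ for the law of $(X,Z)$.

*Pointwise limits.* Fix $x$ and $\zeta$. The functions $\sigma f_\sigma$ and $Df(\sigma\,\cdot)$ tend to zero locally uniformly, and $0\le J-1\le C|Df|^2$. By Lemma A.2, $K\to1$ locally uniformly and $(K-1)/\sigma\to e_0$ in $L^1_{\rm loc}$. The tails of the integrals are uniformly small by (12) and (19). Thus (18) tends to
$$\int\big[(u-z)e_0(u)+f_0(u)\big]\gamma(u-z)\,\mathrm du=Q_x(\zeta)+\tfrac12H(x).$$

For $m_\sigma$, formula (18) holds, with errors depending on $x$, after replacing $K$ by
$$\tilde K=K(1+\sigma a_\sigma)^q,\qquad a_\sigma=\frac{\operatorname{tr}G_\sigma}{d\,w(x)}.$$
Here $a_\sigma\to u\cdot\nabla^{\mathcal M}w(x)/w(x)$ in $L^q_{\rm loc}$, and $|(1+\sigma a_\sigma)^q-1|/\sigma\le C(|a_\sigma|+|a_\sigma|^q)$. Hence, in $L^1_{\rm loc}$,
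$$\frac{\tilde K-1}\sigma\to e_0+u\cdot\nabla^{\mathcal M}\log p_0(x),\qquad f_\sigma\tilde K=f_\sigma+\sigma f_\sigma\frac{\tilde K-1}\sigma\to f_0.$$
The tails are again controlled by (12) and (19), and (17) follows.

*Convergence in $L^q$.* For $\bar m_\sigma$, use (20) and dominated convergence. The difference $\sigma^{-2}(m_\sigma-\bar m_\sigma)(Y)$ converges almost surely, and therefore in $L^q$ by (11). ∎

### Proof of the first claim

We show that $\pi$ has the expansion (17) with limit $Q_x$ alone. The following lemma is the only place where the dimension restriction enters. Write $\alpha=\alpha_*$, which is zero when $d\le3q$.

**Lemma A.4.** *Let $0<r\le1$, and let $A$ be a symmetric matrix with $\frac12I\preceq A\preceq2I$. Suppose that $e\in C^1(B_{15})$ satisfies*
$$|\nabla e(u)-\nabla e(u')|\le Lr^{\alpha-1}|u-u'|^\alpha,\qquad|\nabla e|\le\Gamma\in W^{1,q}(B_{15}).$$
*For $z$ in a measurable set $S\subset\bar B_2$, let $u^*(z)\in\bar B_2$ be a measurable choice of minimizer over $B_{15}$ of $\frac12(u-z)^{\mathsf T}A(u-z)-re(u)$. Then, for every $\eta>0$,*
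$$\int_S\Big|\frac{u^*(z)-z}r\Big|^q\mathrm dz\le\eta^q|B_2|+C(\eta,L,d,q)\,\|\Gamma\|_{W^{1,q}(B_{15})}^q.$$

*Proof.* Fix $z$ with $s=s(z):=|u^*-z|\ge\eta r$. Then $s\le4$, so $B(z,3s)\subset B_{15}$. Put
$$\mathcal E=\Big(s^{-d}\int_{B(z,3s)}\big(\Gamma^q+|\nabla\Gamma|^q\big)\Big)^{1/q}.$$
For $t\le2s$, let $\bar e(t)$ and $\bar\Gamma(t)$ be the means of $e$ and $\Gamma$ over $B(u^*,t)$.

Minimality gives $e(u^*)-e(u)\ge s^2/(8r)$ for $u\in B(z,s/4)$. This ball lies in $B(u^*,2s)$, so Poincaré's inequality yields
$$\frac{s^2}{8r}\le e(u^*)-\bar e(2s)+Cs\mathcal E.\tag{21}$$

Let $\lambda=(\theta-1)/(\theta-2)\in(1,2]$. By (4),
$$\lambda(1+\alpha)=2-\alpha,\qquad\theta+\lambda(2-\theta)=1.$$
Set $\rho=c_1s^\lambda$ with $c_1\le1/4$, so that $\rho\le s$. The linear Taylor term at $u^*$ has mean zero on $B(u^*,\rho)$. Thus, for $c_1$ small in terms of $\eta$ and $L$,
$$|e(u^*)-\bar e(\rho)|\le Lr^{\alpha-1}\rho^{1+\alpha}\le Lc_1^{1+\alpha}\eta^{-\alpha}\frac{s^2}r\le\frac{s^2}{16r}.\tag{22}$$

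By (7), Hölder's inequality and $d/q\le\theta$, we have $|\bar\Gamma'(t)|\le C(s/t)^\theta\mathcal E$. Since $\bar\Gamma(2s)\le C\mathcal E$, this gives
$$|\bar e'(t)|\le\bar\Gamma(t)\le C\mathcal E(1+s^\theta t^{1-\theta}).$$
As $\theta>2$, integration yields
$$|\bar e(\rho)-\bar e(2s)|\le C\mathcal E(s+s^\theta\rho^{2-\theta})\le Cs\mathcal E,$$
where the last constant depends on $\eta$ and $L$. Together with (21) and (22), this gives $s/r\le C\mathcal E$, that is,
$$\Big(\frac sr\Big)^qs^d\le C\int_{B(z,3s)}\big(\Gamma^q+|\nabla\Gamma|^q\big).\tag{23}$$

Vitali's covering lemma selects disjoint balls $B(z_i,3s_i)$ from this family such that every $B(z,3s(z))$ meets one with $s_i\ge s(z)/2$. Then $z\in B(z_i,9s_i)$, and so
$$\int_{\{s\ge\eta r\}}(s/r)^q\,\mathrm dz\le C\sum_i(s_i/r)^qs_i^d\le C\|\Gamma\|_{W^{1,q}}^q$$
by (23). The set $\{s<\eta r\}$ contributes at most $\eta^q|B_2|$. ∎

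Define $\Pi_r(x,\zeta)=r^{-2}(\pi(x+r\zeta)-x-rz)$. Let $x$ be good, $|\zeta|\le1$ and $15r\le r_0$. The nearest point lies within $2r$ of $x$, so it equals $\chi(ru^*)$ with $|u^*|\le2$. By (16), $u^*$ minimizes $\frac12|u-z|^2-re_r(u)$, and
$$\Pi_r=\frac{u^*-z}r+f_r(u^*),\qquad|f_r(u^*)-f_r(z)|\le\omega_r\frac{|u^*-z|}r.\tag{24}$$

We have $\nabla e_r=Df_r^{\mathsf T}(v-rf_r)$. On $B_{15}$, the map $rf_r$ is bounded and $1$-Lipschitz. Both the supremum and the $\alpha$-Hölder constant of $Df_r$ are at most $Cr^{\alpha-1}$; for $\alpha=0$ this uses only $|Df|\le1$.

For each fixed $v$, Lemma A.4 therefore applies with $A=I$, $\eta=1$, $\Gamma=C|G_r|/w(x)$, and $L$ independent of $x$. With (13) and (24), it gives
$$\int_{|\zeta|\le1}|\Pi_r(x,\zeta)-Q_x(\zeta)|^q\,\mathrm d\zeta\le C\kappa_r(x)^q.\tag{25}$$
This also holds for $15r>r_0$, because $|\Pi_r|\le3/r$.

Now fix $x$ and let $r\to0$. Put $A=I-rD^2e_0$ and $z'=A^{-1}z=z+r\nabla e_0(z)+O(r^2)$. Completing the square shows that $u^*$ minimizes
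$$\tfrac12(u-z')^{\mathsf T}A(u-z')-r(e_r-e_0)(u).$$
By (14) and $|rf_r|\le15\omega_r$, we have $|\nabla(e_r-e_0)|\le C_x(|G_r-G_0|+\omega_r)$. This majorant tends to zero in $W^{1,q}(B_{15})$. The Hölder hypothesis holds with $L$ depending on $x$ but not on $r$ or $v$.

Apply Lemma A.4 in the variable $z'$, let $r\to0$, and then let $\eta\to0$. We obtain $(u^*-z)/r\to\nabla e_0(z)$ in $L^q(\{|\zeta|\le1\})$. By (24) and $f_r\to f_0$, the left side of (25) tends to zero.

Let $\mathcal D(r)$ be the integral of the left side of (25) against $\mu$. Since $\kappa_r^q$ is bounded and convergent in $L^1(\mu)$, the function $\mathcal D$ is bounded and tends to zero as $r\to0$. The scaling $\Pi_\sigma(x,j\zeta)=j^2\Pi_{j\sigma}(x,\zeta)$ gives
$$\mathbb E|\Pi_\sigma(X,Z)-Q_X(Z)|^q\le\sum_{j\ge1}e^{-(j-1)^2/2}j^{n+2q}\,\mathcal D(j\sigma)\longrightarrow0.$$
Subtracting this expansion from that of Lemma A.3 and using (2) proves (5). ∎

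### Proof of the second claim

By Tweedie's formula, the left side of (17) equals $\nabla\log p_\sigma(x+\sigma\zeta)+P^\perp(x)\zeta/\sigma$. Lemma A.3 holds in every dimension and gives the convergence in $L^q$. Taking $\zeta=0$ gives (6). ∎

### Proof of the third claim

We no longer assume $(\mathrm S_q)$. Let $\sigma\to0$ along a sequence on which $\mathbb E|R_\sigma(Y)|^q\le C$.

*Step 1: the density.* The function
$$\Theta_\sigma=\big[(2\pi\sigma^2)^{(n-d)/2}e^{\delta^2/2\sigma^2}p_\sigma\big]^{1/q}$$
is locally Lipschitz, and $\nabla\Theta_\sigma=\Theta_\sigma R_\sigma/q$ almost everywhere. In the chart at any $x\in\mathcal M$, use coordinates $y=\chi(z)+\sigma v$ with $z\in B_{r_0}$ and $v\in T^\perp$. Then $\delta(y)\le\sigma|v|$, and
$$p_\sigma(y)\,\mathrm dy=(2\pi)^{-(n-d)/2}\,\Theta_\sigma^q\,e^{-\delta^2/2\sigma^2}\,\mathrm dz\,\mathrm dv.\tag{26}$$

On each set $B_{r_0}\times\{|v|<N\}$, it follows that $\Theta_\sigma$ and $\nabla_z\Theta_\sigma$ are bounded in $L^q$, while $\|\nabla_v\Theta_\sigma\|_q=O(\sigma)$. By Rellich's theorem, a subsequence converges in $L^q$ on all these sets. Its limit is independent of $v$ and is a function $0\le w\in W^{1,q}(B_{r_0})$.

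Integrate (26) against a continuous function supported in $B(x,r_0/2)$. For $y$ in this ball, $\pi(y)$ lies in the chart, so $\sigma|v|\le2\delta(y)$. The region $|v|\ge N$ thus has mass at most $\mathbb P(|Z|\ge N/2)$, uniformly in $\sigma$. Since $f$ is $C^1$,
$$\delta(y)^2/\sigma^2\to|P^\perp(\chi(z))v|^2=v^{\mathsf T}(I+Df\,Df^{\mathsf T})^{-1}v.$$
The resulting Gaussian integral in $v$ equals $J(z)$.

As $p_\sigma\,\mathrm dy\to\mu$ weakly, we conclude that $\mu=w^q\,\mathrm dV$ near $x$. By uniqueness of densities, this holds globally, with $w\in W^{1,q}(\mathcal M)$. Lemma A.1 now gives
$$\int|\bar m_\sigma-\pi|^q\,p_\sigma\,\mathrm dy\le C\sigma^{2q}.\tag{27}$$

*Step 2: an approximate mean value property.* Constants $C_0$ below depend only on $n$ and $q$. Fix $\epsilon>0$, small in terms of these constants, and translate a given point of $\mathcal M$ to the origin.

After multiplying $f$ by a cutoff at a small scale, we may assume that $f\in C^1_c(T;T^\perp)$ and $|Df|\le\epsilon$. Its graph, still parametrized by $\chi$, coincides with $\mathcal M$ in some ball $B(0,4r_1)$. Constants $C,c$ may now depend on these choices.

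For $y=\chi(z)+\sigma v$ with $|v|\le2$, let $\nu_y$ be the probability measure on $T$ with density proportional to $J(u)e^{-|\chi(u)-y|^2/2\sigma^2}$. Let $a$ be its mean. In the variable $h=(u-z)/\sigma$, its density is proportional to
$$\gamma(h)\,J\,e^{v\cdot b-|b|^2/2},\qquad b=\frac{f(u)-f(z)}\sigma,\quad|b|\le\epsilon|h|.$$
The factor multiplying $\gamma$ differs from $1$ by at most $C_0\epsilon(1+|h|)^2e^{|h|}$. Consequently,
$$|a-z|\le C_0\epsilon\sigma,\qquad|\sigma^{-2}\operatorname{Cov}_{\nu_y}(u)-I|\le C_0\epsilon,\tag{28}$$
and the density of $(u-a)/\sigma$ differs from $\gamma$ by at most $C_0\epsilon e^{-|h|^2/4}$. For $z\in B_{r_1}$, the mean and covariance of $\chi(u)$ under $\nu_y$ agree with those of $\bar\nu_y$ up to $O(e^{-c/\sigma^2})$.

For fixed $v$,
$$D_za=\sigma^{-2}\big[\operatorname{Cov}(u)+\operatorname{Cov}(u,f(u))Df(z)\big]$$
is within $C_0\epsilon$ of $I$. Thus $z\mapsto a$ is a uniformly bi-Lipschitz bijection of $T$, and the image of $B_{r_1}$ contains $B_{r_1/2}$.

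We have $\bar p_\sigma\ge c\sigma^{d-n}$ on $\{\delta\le\sigma\}$. By (27) and Fubini's theorem, there is $v=v_\sigma$ with $|v|\le1$ and
$$\int_{B_{r_1}}\bar w(y)^q\,|\bar m_\sigma(y)-\pi(y)|^q\,\mathrm dz\le C\sigma^{2q}.$$
Here $|\bar m_\sigma-\pi|\le C\sigma$ by (9), and $|\chi(a)-y|\le3\sigma$. Using (10) and the change of variables $z\mapsto a$, we may replace the weight:
$$\int_{B_{r_1}}w(\chi(a))^q\,|\bar m_\sigma(y)-\pi(y)|^q\,\mathrm dz\le C\sigma^{2q}.\tag{29}$$

Define
$$F(u)=\int f(u+\sigma h)\gamma(h)\,\mathrm dh,\qquad g_1=\sigma^{-2}|F-f|,\qquad g=g_1+|D^2F|.$$
Then $|DF|\le\epsilon$ and $g\le C/\sigma$. The map $(u,v')\mapsto v'-f(u)$ on $T\times T^\perp$ is $2$-Lipschitz and vanishes at $\pi(y)$. Evaluating it at $\int\chi\,\mathrm d\nu_y$ gives
$$\Big|\int f\,\mathrm d\nu_y-f(a)\Big|\le2|\bar m_\sigma(y)-\pi(y)|+\sigma^2.$$

The measures $\nu_y$ and $\mathcal N(a,\sigma^2I)$ have the same mean. In the difference $\int f\,\mathrm d\nu_y-F(a)$, we may therefore subtract from $f$ the first-order Taylor polynomial of $F$ at $a$. The density comparison following (28) then yields
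$$g_1(a)\le\frac{2|\bar m_\sigma(y)-\pi(y)|}{\sigma^2}+1+C_0\epsilon\int e^{-|h|^2/4}\Big(g(a+\sigma h)+|h|^2\int_0^1g(a+t\sigma h)\,\mathrm dt\Big)\mathrm dh.\tag{30}$$

*Step 3: the curvature.* Let $W\in W^{1,q}(T)$ be the product of $w\circ\chi$ with a nonnegative cutoff that is supported in $B_{r_1/2}$ and equals $1$ near the origin. Since $g\le C/\sigma$, the translation estimate for $W$ gives
$$\|W\,g(\cdot+\sigma h)\|_q\le\|Wg\|_q+C|h|.\tag{31}$$
The same bound holds for $g_1$. Multiply (30) by $W(a)$ and take the $L^q$ norm in $a$. By (29) and (31),
$$\|Wg_1\|_q\le C+C_0\epsilon\|Wg\|_q.\tag{32}$$

Let $k$ be the Schwartz function with Fourier transform $|\xi|^2/(e^{|\xi|^2/2}-1)$. Comparing Fourier transforms shows that
$$\Delta F=\sigma^{-2}\int k(h)\,(F-f)(\cdot-\sigma h)\,\mathrm dh.$$
By (31) for $g_1$, we get $\|W\Delta F\|_q\le C_0\|Wg_1\|_q+C$.

The $L^q$ boundedness of the Riesz transforms [23] gives
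$$\|D\Xi\|_q\le C_0\big(\|\operatorname{div}\Xi\|_q+\|D\Xi-D\Xi^{\mathsf T}\|_q\big)$$
for compactly supported $W^{1,q}$ vector fields $\Xi$. Apply this to $\Xi=W\nabla F^i$ for each component $F^i$. Terms containing $\nabla W$ are bounded because $|DF|\le1$. Hence $\|WD^2F\|_q\le C_0\|W\Delta F\|_q+C$.

Combining these bounds with (32) gives
$$\|Wg\|_q\le C+C_0\epsilon\|Wg\|_q.$$
The left side is finite, so choosing $C_0\epsilon\le1/2$ yields $\|WD^2F\|_q\le C$.

Finally, $P\circ\chi=\mathcal P(Df)$, where $\mathcal P(A)$ is the projection onto the graph of the matrix $A$ and is smooth in $A$. The functions $W\mathcal P(DF)$ are bounded in $W^{1,q}$. They converge in $L^q$ to $W\,(P\circ\chi)$, since $DF\to Df$ uniformly. As $q>1$, the limit belongs to $W^{1,q}$. Thus $wP$ is of class $W^{1,q}$ near every point of $\mathcal M$, which is $(\mathrm S_q)$. ∎

## Appendix B. Proof of Theorem 4.1

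**Preparation.** Increasing $\alpha$ if necessary, assume that $0<\alpha<\alpha_*$. Start from a smooth compact hypersurface that coincides with $\mathbb R^d\times\{0\}$ in $B(0,4)$. For $k\ge k_0$, with $k_0$ large, choose cubes $D_k\subset B_1$ of side $k^{-2}$ whose doubles are disjoint. For a small $\eta>0$, set
$$\sigma_k=2^{-k},\qquad s_k=\sigma_k^{2-\eta},\qquad h_k=\frac{d\,s_k^2}{\sigma_k},\qquad\rho_k=h_k^{1/(1+\alpha)}.$$
Since $\alpha<1/2$, we have $\rho_k/s_k\to0$ if $\eta$ is small.

Fix $\psi\in C_c^\infty(B_1)$ with $0\le\psi\le1=\psi(0)$. Let $\mathcal M$ be obtained by replacing the flat piece with the graph of
$$f(u)=\sum_{k\ge k_0}\ \sum_{b\in s_k\mathbb Z^d\cap D_k}h_k\,\psi\Big(\frac{u-b}{\rho_k}\Big).$$
The bumps have disjoint supports and uniformly bounded $C^{1,\alpha}$ norms. Hence $f\in C^{1,\alpha}$, and $|Df|\le C\rho_{k_0}^\alpha$ is as small as we wish. Moreover,
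$$\int|D^2f|^q\le C\sum_ks_k^{-d}\rho_k^{\,d-(1-\alpha)q}.$$
At $\eta=0$, the exponent of $\sigma_k$ in the summand is
$$\frac{d-3q-\alpha(2d-3q)}{1+\alpha},$$
which is positive because $\alpha<\alpha_*$. The series therefore converges for small $\eta$. Thus $P\in W^{1,q}(\mathcal M)$, and the uniform distribution satisfies $(\mathrm S_q)$.

**Proof of the lower bound.** Let $\sigma\in[\sigma_k,2\sigma_k]$ with $k$ large. Let $D_k'$ be the cube concentric with $D_k$ with half its side. Consider $y=(z,t)$ with $z\in D_k'$ and $t\in[\sigma,2\sigma]$. The squared distance from $y$ to the nearest bump tip is at most
$$ds_k^2/4+(t-h_k)^2\le t^2+ds_k^2/4-th_k<t^2.$$
Every point of the flat part is at distance at least $t$. So $\pi(y)$ lies on a bump, and this bump has level $k$ because $|\pi(y)-y|\le2\sigma$. The horizontal component of $\pi(y)$ is therefore within $\rho_k$ of $s_k\mathbb Z^d$.

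Here $m_\sigma=\bar m_\sigma$. For fixed $t$, let $a(z)$ be the horizontal component of $m_\sigma(z,t)$. Its derivative is the horizontal posterior covariance divided by $\sigma^2$. By (28), for $k_0$ large, $a$ maps $D_k'$ injectively into $D_k$ with Jacobian at least $1/2$.

The $s_k/10$-neighborhood of the lattice occupies a fraction at most $5^{-d}(1+o(1))$ of $D_k$. Its preimage thus occupies a fraction at most $2(2/5)^d(1+o(1))<1/2$ of $D_k'$, since $d\ge4$. For all other $z\in D_k'$,
$$|m_\sigma(y)-\pi(y)|\ge s_k/10-\rho_k\ge s_k/20.$$

On the region considered, $\delta\le2\sigma$, so $p_\sigma\ge c/\sigma$. Integrating in $z$ and $t$ gives
$$\mathbb E|R_\sigma(Y)|\ge c\,k^{-2d}\,\frac{s_k}{\sigma^2}\ge\frac{c\,\sigma^{-\eta}}{\log^{2d}(1/\sigma)}\ge\sigma^{-\eta/2}$$
for all small $\sigma$. ∎
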